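# The Limits of Isomerism: Rank Minimization Has Threshold $1-r^{-1+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The isomeric condition and its quantitative form, the relative condition number $\gamma\in[0,1]$, were introduced to replace random sampling in matrix completion. They make the target a critical point, and for $\gamma>1/2$ a local minimum, of natural nonconvex programs. We study how far these guarantees can be made global. We prove that the worst-case threshold on $\gamma$ for a target of rank at most $r$ to be the unique completion of lowest rank is $1-r^{-1+o(1)}$. The extremal targets have coherence and condition number $1+o(1)$. In contrast, Schatten-$p$ minimization with $0<p\le1$ is exact once $1-\gamma<c_p\,r^{-(1-p/2)}$, so the nuclear norm tolerates polynomially more loss than the rank that it relaxes. For fixed $p>0$ we do not determine the exponent, but we show that any condition on $\gamma$ and $r$ that guarantees recovery must make $1-\gamma$ decay polynomially in $r$. This disproves a published claim that $\gamma>0.75$ suffices for nuclear norm minimization.

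## 1 Introduction

Matrix completion is well understood when the observed entries are random [3, 4]. Real data are often missing in a structured way, so one wants conditions on a given matrix and a given sampling set. The basic question is the following.

**Problem 1.1 (Identifiability).** A matrix $L_0$ is observed on a set $\Omega$. When does every other matrix that fits the observations have a larger rank?

Some deterministic answers concern generic matrices [5]. Others assume incoherence and allow roughly a $1/r$ fraction of each row and column to be lost [6, 7]. Liu, Liu and Yuan [1] proposed a condition that needs neither assumption. Their *isomeric condition* asks that the rows of $L_0$ observed in any one column span all its rows, and likewise for $L_0^T$. They showed that it is necessary for identifiability. They also showed that it makes the exact solutions critical points of two bilinear programs, one of which is now called isomeric dictionary pursuit (IsoDP).

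With Wang, they later quantified isomerism by the *relative condition number* $\gamma$ [2]. They proved that $\gamma>1/2$ makes the exact solutions local minima of IsoDP. Theorem 4.2 of [2] further states that $\gamma>0.75$ makes $L_0$ the unique completion of smallest nuclear norm. These statements suggest that a large constant $\gamma$ should settle Problem 1.1. We show that it does not, and we find the correct dependence on the rank $r$ of $L_0$. Our contributions are as follows.

- We construct instances with $1-\gamma\le r^{-1+o(1)}$ in which another completion has a vanishing fraction of the rank of $L_0$. The exponent is sharp, since we also prove that $1-\gamma\le\log_2(2r)/(32r)$ ensures identifiability.
- We prove that Schatten-$p$ minimization, $0<p\le 1$, is exact when $1-\gamma<8^{-2/p}r^{-(1-p/2)}$. This includes a guarantee for the global minimizers of IsoDP.
- We show that a polynomial dependence on $r$ is unavoidable for every $p\le1$. In particular, Theorem 4.2 of [2] is false as stated. The results of [1] and the local results of [2] are unaffected.

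Section 2 fixes the notation. Section 3 states the results and credits the ideas behind them. Section 4 concludes, and Section 5 contains the proofs.

## 2 Notations

The target $L_0\in\mathbb R^{m\times n}$ is nonzero and has skinny SVD $U_0\Sigma_0V_0^T$. The rows of $U_0$ and $V_0$ are $u_i^T$ and $v_j^T$. We put $\delta_{ij}=1$ if $(i,j)\in\Omega$ and $\delta_{ij}=0$ otherwise, in which case the entry is *missing*. The operator $\mathcal P_\Omega$ sets the missing entries to zero. A *completion* is a matrix $L$ with $\mathcal P_\Omega(L-L_0)=0$.

The column space of $M$ is $\operatorname{span}\{M\}$. Its operator, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. We write $\|M\|_p^p$ for the sum of the $p$th powers of its nonzero singular values, so that $\|M\|_0^0=\operatorname{rank}(M)$.

The condition number of $L_0$ is the ratio of its extreme nonzero singular values. Its coherence is the largest of the numbers $m\|u_i\|^2$ and $n\|v_j\|^2$, divided by $\operatorname{rank}(L_0)$. For a matrix $\Delta$ we put
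$$\Delta_\perp=(I-U_0U_0^T)\Delta(I-V_0V_0^T),\qquad \Delta_T=\Delta-\Delta_\perp=U_0U_0^T\Delta+(I-U_0U_0^T)\Delta V_0V_0^T. \tag{1}$$
Finally, $e(u)=\exp(2\pi\mathrm iu)$, and $\mathbf 1[\cdot]$ is an indicator.

## 3 Theory

### 3.1 Definitions

**Definition 3.1 (relative condition number [2]).** The number $\gamma=\gamma(L_0,\Omega)$ is the smallest eigenvalue of any of the matrices $\sum_i\delta_{ij}u_iu_i^T$ ($1\le j\le n$) and $\sum_j\delta_{ij}v_jv_j^T$ ($1\le i\le m$).

By Lemma 6.1 in the supplement of [1], $L_0$ is $\Omega/\Omega^T$-isomeric exactly when $\gamma>0$. In that case $\gamma$ equals the quantity $\gamma_{\Omega,\Omega^T}(L_0)$ of [2]. Equivalently, $1-\gamma$ is the least $\varepsilon$ such that
$$\sum_{i:\,(i,j)\notin\Omega}y_i^2\le\varepsilon\|y\|^2\quad\text{for all } y\in\operatorname{span}\{L_0\}\text{ and all } j, \tag{2}$$
and such that the same holds after transposing $L_0$ and $\Omega$.

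For $0\le p\le1$ we consider the program
$$\min_L\ \|L\|_p^p\quad\text{s.t.}\quad\mathcal P_\Omega(L-L_0)=0. \tag{$P_p$}$$

**Definition 3.2 (tolerance).** The tolerance $\varepsilon_p(r)$ is the infimum of $1-\gamma(L_0,\Omega)$ over all instances, of any size, in which $\operatorname{rank}(L_0)\le r$ and $L_0$ is not the unique minimizer of $(P_p)$.

The bilinear programs of [1] minimize either $\frac12(\|A\|_F^2+\|X\|_F^2)$ or the IsoDP objective $\|A\|_*+\frac12\|X\|_F^2$, subject to $\mathcal P_\Omega(AX-L_0)=0$. If the inner dimension is at least $\operatorname{rank}(L)$, the minima of these objectives over $AX=L$ are $\|L\|_*$ and $\frac32\|L\|_{2/3}^{2/3}$ [2, Eq. (12)]. Every competing completion that we construct has smaller rank than $L_0$. Hence our results on $(P_1)$ and $(P_{2/3})$ apply to the global minimizers of the two bilinear programs, for any inner dimension at least $\operatorname{rank}(L_0)$.

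### 3.2 Identifiability

We begin with a sufficient condition.

**Theorem 3.1.** *If $\operatorname{rank}(L_0)\le r$ and $1-\gamma\le\log_2(2r)/(32r)$, then $L_0$ is the unique minimizer of $(P_0)$.*

Our main result shows that the power of $r$ in this condition cannot be improved.

**Theorem 3.2.** *There is a constant $C$ such that, for every sufficiently large $r$, there are a positive semidefinite $L_0$ of rank at most $r$, a sampling set $\Omega$ and a completion $L_1$ with*
$$1-\gamma\le r^{-1+C\frac{\log\log\log r}{\log\log r}},\qquad \operatorname{rank}(L_1)=o(\operatorname{rank}(L_0)).$$
*The coherence and the condition number of $L_0$ are $1+o(1)$. Together with Theorem 3.1, this gives $\varepsilon_0(r)=r^{-1+o(1)}$.*

As in [1, 2], the target is compared with all completions. The competitor $L_1$ is not required to have a large relative condition number itself.

### 3.3 Convex and Nonconvex Programs

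One might expect a relaxation of the rank to need a stronger hypothesis than the rank does. For large $r$ the opposite holds.

**Theorem 3.3.** *Let $0<p\le1$. If $\operatorname{rank}(L_0)\le r$ and $1-\gamma<8^{-2/p}\,r^{-(1-p/2)}$, then $L_0$ is the unique minimizer of $(P_p)$.*

Thus, for large $r$, nuclear norm minimization recovers the targets of Theorem 3.2 exactly, although completions of much lower rank exist. Some dependence on the rank is still necessary, and the exponent $1-p/2$ becomes sharp as $p\to0$.

**Theorem 3.4.** *Put $\alpha(p)=1-\log_2(1+2^{p/2-1})$.*

1. *For $0<p\le1$ and $r\ge32$, we have $\varepsilon_p(r)\le4r^{-\alpha(p)}$.*
2. *For every $\eta>0$ there is $p_0>0$ such that $\varepsilon_p(r)\le r^{-1+\eta}$ for all $0\le p\le p_0$ and all sufficiently large $r$.*

The three principal cases are summarized below, for large $r$.

| Program | Always exact when $1-\gamma$ is below | Can fail with $1-\gamma$ at most |
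|---|---|---|
| Rank minimization | $\log_2(2r)/(32r)$ | $r^{-1+o(1)}$ |
| IsoDP (global minimum) | $r^{-2/3}/512$ | $4r^{-0.295}$ |
| Nuclear norm minimization | $r^{-1/2}/64$ | $4r^{-0.228}$ |

The table does not order the last two programs. The next theorem shows that IsoDP does not dominate the convex program, even when it is solved globally.

**Theorem 3.5.** *There are instances with $\gamma$ arbitrarily close to $1$ in which $L_0$ is the unique minimizer of $(P_1)$ but is not a minimizer of $(P_p)$ for any $0\le p\le2/3$.*

Changing the penalty does not restore a constant threshold.

**Theorem 3.6.** *For every integer $k\ge4$ there is an instance with $\gamma=1-2^{-k}$ and a completion whose nonzero singular values form a proper sub-multiset of those of $L_0$. Hence no objective that is a nondecreasing function of the singular values has $L_0$ as its unique minimizer among the completions.*

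### 3.4 Discussions

The proof of Theorem 3.2 finds a set of frequencies of density $1-o(1)$ in which each member is approximately isolated from the others by a sparse trigonometric polynomial. The translates of these polynomials have a sparse Gram matrix. We split this matrix into the part carried by the chosen frequencies, which is $L_0$, and the rest, which is $-L_1$.

The convexity argument goes back to Behrend [8]. The thick spherical shell, and the use of Hoeffding's inequality to show that it fills the grid, are taken from Alon, Moitra and Sudakov [9], who build on work of Fox and Loh. Isolating a character by a hyperplane is the principle of matching vector codes [10]. Here a smooth window lets us use hyperplanes over the integers without enlarging the group.

The polynomials can be viewed as approximate local decoders of a high-rate code. High-rate codes with subpolynomially many queries are known over finite fields [11], but we need Euclidean estimates in characteristic zero. Dvir [12] connected local decoding with sparse-plus-low-rank decompositions. Such decompositions were obtained by discarding atypical indices in [13, 14].

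The random restriction in the proof of Theorem 3.1 adapts an argument of Katz and Trevisan [15]. The examples in Lemma 5.7 use the standard splitting of a graph lift into old and new eigenspaces [16]. The proof of Theorem 3.5 uses a dual certificate in the manner of [3].

## 4 Conclusion and Future Work

A constant relative condition number gives local optimality, but the worst-case threshold for identifiability is $1-r^{-1+o(1)}$. The convex relaxation succeeds under a polynomially weaker requirement.

Two questions remain open. For fixed $p>0$, we locate the exponent of $\varepsilon_p(r)$ only between $\alpha(p)$ and $1-p/2$. For $p=0$, the product $r\,\varepsilon_0(r)$ is at least logarithmic and at most $r^{o(1)}$, and we do not know its order.

## 5 Mathematical Proofs

### 5.1 Basic Lemmas

**Lemma 5.1.** *If $1-\gamma\le\varepsilon$ and $\mathcal P_\Omega(\Delta)=0$, then $\|U_0^T\Delta\|_F^2\le\varepsilon\|\Delta\|_F^2$ and $\|\Delta V_0\|_F^2\le\varepsilon\|\Delta\|_F^2$.*

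*Proof.* Column $j$ of $\Delta$ is supported on the rows that are missing in that column. By (2), the corresponding rows of $U_0$ form a matrix of squared operator norm at most $\varepsilon$. Summing over $j$ gives the first claim, and transposing gives the second. ∎

The following facts are standard. The first is in [17], the second follows from the min-max principle, and the third from Hölder's inequality.

**Lemma 5.2.** *For $0<p\le1$,*
$$\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p,\qquad \|XY\|_p^p\le\|X\|^p\|Y\|_p^p,\qquad \|X\|_p^p\le\operatorname{rank}(X)^{1-p/2}\|X\|_F^p .$$

We next set up the Fourier notation. Let $b\ge2$ be an integer and put
$$q=2^b,\qquad G=\{0,\dots,q-1\}^d,\qquad t=|G|=q^d .$$
Every function $f:G\to\mathbb C$ has a unique expansion $f=\sum_{z\in\mathbb Z_q^d}\hat f(z)\chi_z$, where $\chi_z(\xi)=e(\langle z,\xi\rangle/q)$. Define
$$N(f)=\sum_z|\hat f(z)|^{2/b}.$$
Since $2/b\le1$, the functional $N$ is subadditive. It is also multiplicative on products of functions of distinct coordinates. For $\xi\in\{0,\dots,q-1\}$, put $s(\xi)=\sin\big(\pi(\xi+\tfrac12)/q\big)\in(0,1]$.

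The next lemma shows that the window $s^b$ makes every real frequency nearly sparse.

**Lemma 5.3.** *For $d=1$ and every real $\theta$, the function $f(\xi)=s(\xi)^be(\theta\xi)$ satisfies $N(f)\le3b$.*

*Proof.* Let $g(u)=\sin^b(\pi u)\,e(q\theta u)$ on $[0,1]$, and let $c_k=\int_0^1g(u)e(-ku)\,du$.

The derivatives of $\sin^b(\pi u)$ of orders $0,\dots,b-1$ vanish at both endpoints. Its $b$th derivative is bounded by $(\pi b)^b$, because $\sin^b(\pi u)$ is a combination of the functions $e^{\mathrm i\pi ju}$, $|j|\le b$, with coefficients of total modulus $1$. Integrating by parts $b$ times therefore gives
$$|c_k|\le\min\Big\{1,\Big(\frac{b}{2|k-q\theta|}\Big)^b\Big\}.$$
The sum of a nonnegative unimodal function over a translate of $\mathbb Z$ is at most its maximum plus its integral. Thus
$$\sum_{k\in\mathbb Z}|c_k|^{2/b}\le1+\int_{\mathbb R}\min\Big\{1,\frac{b^2}{4\nu^2}\Big\}\,d\nu=1+2b\le 3b .$$

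Since $g$ is continuous, $g(0)=g(1)$ and $\sum|c_k|<\infty$, the Fourier series converges to $g$ everywhere. At $u=(\xi+\frac12)/q$ it gives
$$f(\xi)=e(-\theta/2)\sum_kc_k\,e\big(k/(2q)\big)\,e(k\xi/q).$$
Grouping the terms by $k\bmod q$ and using subadditivity proves the claim. ∎

### 5.2 Critical Lemmas

The first two lemmas give the main construction.

**Lemma 5.4.** *Let $d\ge q^5$ and $K=(2^{21}b)^d$. There is a set $\Lambda\subseteq G$ with $|G\setminus\Lambda|\le3e^{-2d/q^4}t$ and the following property. For each $x\in\Lambda$, some linear combination $a_x$ of at most $K$ characters $\chi_z$ satisfies*
$$\big|a_x(\xi)-\mathbf 1[\xi=x]\big|\le t^{-2}\quad(\xi\in\Lambda),\qquad |a_x(\xi)|\le2t^4\quad(\xi\in G). \tag{3}$$

*Proof.* Throughout this proof, points of $G$ are treated as integer vectors, without reduction modulo $q$. Let $\mu$ be the mean of $\|\xi\|^2$ over $G$, and define
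$$\Lambda=\Big\{\xi\in G:\ \big|\|\xi\|^2-\mu\big|\le d,\ \ \prod_{i=1}^ds(\xi_i)\ge16^{-d}\Big\}.$$

*Size of $\Lambda$.* By Hoeffding's inequality, a uniform $\xi$ violates the first condition with probability at most $2e^{-2d/q^4}$. The function $(\sin\pi u)^{-1/2}$ is convex on $(0,1)$, so
$$\mathbb E\,s(\xi_i)^{-1/2}\le\int_0^1(\sin\pi u)^{-1/2}du\le2\int_0^{1/2}(2u)^{-1/2}du=2 .$$
By Markov's inequality for $\prod_is(\xi_i)^{-1/2}$, the second condition fails with probability at most $2^d/4^d\le e^{-2d/q^4}$.

*Exact isolation.* The number of $v\in\mathbb Z^d$ with $\|v\|^2\le2d$ is at most $4^d\big(\sum_{k\in\mathbb Z}2^{-k^2}\big)^d\le12^d$. A uniform $h\in\{1,\dots,16^d\}^d$ is orthogonal to a fixed $v\ne0$ with probability at most $16^{-d}$. We can therefore fix such an $h$ that is orthogonal to no nonzero integer vector with $\|v\|^2\le 2d$.

Put $w(\xi)=\prod_is(\xi_i)^b$. For $x\in\Lambda$, define
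$$f_x(\xi)=\frac{w(\xi)}{w(x)}\ \mathbf 1[\langle x,\xi-x\rangle=0]\ \mathbf 1[\langle h,\xi-x\rangle=0].$$
Then $f_x(x)=1$ and $|f_x|\le16^{bd}=t^4$. Suppose that $\xi\in\Lambda$ and $f_x(\xi)\ne0$. The first indicator gives
$$\|\xi-x\|^2=\|\xi\|^2-\|x\|^2\le2d,$$
and the second then forces $\xi=x$. So $f_x(\xi)=\mathbf 1[\xi=x]$ on $\Lambda$.

*Sparsity.* For an integer $j$ with $|j|<Q$, we have $\mathbf 1[j=0]=Q^{-1}\sum_{l=0}^{Q-1}e(lj/Q)$. Apply this to the two indicators with $Q_1=dq^2$ and $Q_2=16^ddq$. It expresses $f_x$ as a combination of $Q_1Q_2\le d^316^d\le32^d$ functions of the form
$$\prod_{i=1}^ds(\xi_i)^be(\theta_i\xi_i),\qquad\theta\in\mathbb R^d,$$
with coefficients of modulus at most $1/w(x)$. Since $w(x)^{-2/b}\le256^d$, Lemma 5.3 gives
$$N(f_x)\le256^d\cdot32^d\cdot(3b)^d\le(2^{15}b)^d .$$

Let $a_x$ retain the Fourier terms of $f_x$ whose coefficients have modulus at least $t^{-3}$. Their number is at most $N(f_x)\,t^{6/b}=N(f_x)\,2^{6d}\le K$. At most $t$ terms are discarded, so $|a_x-f_x|\le t^{-2}$ on $G$. This proves (3). ∎

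**Lemma 5.5.** *Let $d\ge q^5$, and let $K$ and $\Lambda$ be as in Lemma 5.4. There are a real positive semidefinite $L_0$, a sampling set $\Omega$ and a completion $L_1$ such that:*

1. *$\operatorname{rank}(L_0)=2|\Lambda|\le2t$, and $\operatorname{rank}(L_1)\le6e^{-2d/q^4}\operatorname{rank}(L_0)$.*
2. *$1-\gamma\le2K^2/t$.*
3. *The nonzero singular values of $L_0$ are at least $t/2$, and $\|L_1\|\le4t^{10}$.*
4. *The coherence and the condition number of $L_0$ are $1+O(t^{-2})$.*

*Proof.* We first work over $\mathbb C$. Let $A$ have rows indexed by $(x,z)\in\Lambda\times\mathbb Z_q^d$, columns indexed by $\xi\in G$, and entries
$$A_{(x,z),\xi}=a_x(\xi)\chi_z(\xi).$$
Summing over $z$ shows that the columns of $A$ are orthogonal, with squared norms $\lambda_\xi=t\sum_{x\in\Lambda}|a_x(\xi)|^2$. By (3), $\lambda_\xi\le4t^{10}$ for all $\xi$, and
$$t(1-t^{-2})^2\le\lambda_\xi\le t(1+4t^{-2})\qquad(\xi\in\Lambda). \tag{4}$$

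Let $A_0$ consist of the columns indexed by $\Lambda$, and let $A_1$ consist of the others. Put
$$L_0=A_0A_0^*,\qquad L_1=-A_1A_1^* .$$
The nonzero eigenvalues of $L_0$ are the numbers in (4). Also $\operatorname{rank}(L_1)\le|G\setminus\Lambda|$ and $\|L_1\|\le4t^{10}$.

*The sampling set.* Let $S_x\subseteq\mathbb Z_q^d$ be the support of $\hat a_x$. Declare the entry $((x,z),(x',z'))$ missing exactly when $z+S_x$ meets $z'+S_{x'}$. The corresponding entry of $L_0-L_1=AA^*$ is the inner product of the functions $a_x\chi_z$ and $a_{x'}\chi_{z'}$. At an observed entry their Fourier supports are disjoint, so this inner product vanishes. Hence $L_1$ is a completion.

*The relative condition number.* Fix a column $(x',z')$. For each $x$, the row $(x,z)$ is missing only if $z\in z'+S_{x'}-S_x$, which leaves at most $K^2$ values of $z$.

Let $y=A_0c$ with $\|c\|=1$. Since $\sum_\xi|c_\xi|\le\sqrt t$, (3) gives $|y_{(x,z)}|\le|c_x|+t^{-3/2}$. The sum of $|y_{(x,z)}|^2$ over the missing rows is therefore at most
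$$K^2\sum_{x\in\Lambda}\big(|c_x|+t^{-3/2}\big)^2\le K^2(1+t^{-1})^2 .$$
By (4), $\|y\|^2\ge t(1-t^{-2})^2$. So (2) holds with $\varepsilon=2K^2/t$. It also holds for the rows, because $L_0$ is Hermitian and $\Omega$ is symmetric.

*Coherence.* The diagonal entries of the orthogonal projection onto $\operatorname{span}\{L_0\}$ are
$$\sum_{\xi\in\Lambda}|a_x(\xi)|^2/\lambda_\xi=\big(1+O(t^{-2})\big)/t.$$
The ratio of the rank of $L_0$ to its size is $1/t$, so its coherence is $1+O(t^{-2})$.

*Passing to real matrices.* Replace each of $M=L_0,L_1$ by
$$\begin{bmatrix}\operatorname{Re}M&-\operatorname{Im}M\\ \operatorname{Im}M&\operatorname{Re}M\end{bmatrix},$$
and use the same missing pattern in all four blocks. The resulting matrices are symmetric, and every eigenvalue has its multiplicity doubled. The column space consists of the vectors $(\operatorname{Re}y;\operatorname{Im}y)$ with $y$ in the complex column space. Hence the bound (2) and the coherence are preserved. Since $|\Lambda|\ge t/2$, all four claims follow. ∎

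The next lemma is the key to Theorem 3.3. It extends Lemma 5.1 to Schatten quasi-norms.

**Lemma 5.6.** *Let $0<p\le1$, $\operatorname{rank}(L_0)\le r$ and $1-\gamma\le\varepsilon$. If $\mathcal P_\Omega(\Delta)=0$, then*
$$\max\big\{\|U_0^T\Delta\|_p^p,\ \|\Delta V_0\|_p^p\big\}\le2\big(\varepsilon r^{1-p/2}\big)^{p/2}\|\Delta\|_p^p .$$

*Proof.* By transposition and scaling, it suffices to treat $U_0^T\Delta$ with $\|\Delta\|_p^p=1$. Let $x_i^T$ be the rows of $\Delta$, and let $H=\Delta^T\Delta=\sum_ix_ix_i^T$. The diagonal entries $\rho_j$ of $H^{p/2}$ are nonnegative and sum to $1$.

Put $\tau=r^{p/2-1}$. Call row $i$ *heavy* if $\sum_j(1-\delta_{ij})\rho_j>\tau$, and *light* otherwise. Let $D$ be the coordinate projection onto the heavy rows.

*Heavy rows.* We have
$$U_0^TDU_0\preceq\frac1\tau\sum_j\rho_j\sum_i(1-\delta_{ij})u_iu_i^T\preceq\frac\varepsilon\tau I .$$
By Lemma 5.2,
$$\|U_0^TD\Delta\|_p^p\le(\varepsilon/\tau)^{p/2}=\big(\varepsilon r^{1-p/2}\big)^{p/2}. \tag{5}$$

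*Light rows.* Let $i$ be light. The principal submatrix of $H^{p/2}$ on the support of $x_i$ is positive semidefinite with trace at most $\tau$. Hence $x_i^TH^{p/2}x_i\le\tau\|x_i\|^2$.

The vector $x_i$ lies in the range of $H$, on which negative powers of $H$ are defined. Hölder's inequality in an eigenbasis of $H$ gives
$$\|x_i\|^2\le\big(x_i^TH^{p/2}x_i\big)^{1-p/2}\big(x_i^TH^{p/2-1}x_i\big)^{p/2}.$$
Combining the two bounds yields $\|x_i\|^2\le\tau^{2/p-1}x_i^TH^{p/2-1}x_i$. Summing over the light rows, we obtain
$$\|(I-D)\Delta\|_F^2\le\tau^{2/p-1}\operatorname{tr}H^{p/2}=\tau^{2/p-1}.$$
The matrix $(I-D)\Delta$ still vanishes on $\Omega$. By Lemmas 5.1 and 5.2,
$$\|U_0^T(I-D)\Delta\|_p^p\le r^{1-p/2}\big(\varepsilon\tau^{2/p-1}\big)^{p/2}=\big(\varepsilon r^{1-p/2}\big)^{p/2}. \tag{6}$$
Adding (5) and (6) completes the proof. ∎

The remaining examples are lifts of a Hadamard matrix. Fix $g_1,\dots,g_d\in\mathbb F_2^k$, and index both rows and columns by $\mathbb F_2^d\times\mathbb F_2^k$. To the entry $((x,z),(y,z'))$ attach the vector
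$$\phi=z+z'+\sum_{i=1}^dx_iy_ig_i\in\mathbb F_2^k .$$
Declare the entry missing exactly when $\phi=0$. For $v\in\mathbb F_2^k$, let $M_v$ be the matrix with entries $(-1)^{\langle x,y\rangle+\langle v,\phi\rangle}$. Put
$$\omega(v)=|\{i:\langle v,g_i\rangle=1\}|,\qquad \sigma=2^{k+d/2}.$$

**Lemma 5.7.** *The matrices $M_v$ have mutually orthogonal column spaces and mutually orthogonal row spaces. The matrix $M_v$ has $2^{d-\omega(v)}$ nonzero singular values, all equal to $\sigma2^{\omega(v)/2}$. The target $L_0=M_0$ has $\gamma=1-2^{-k}$, and $L_1=-\sum_{v\ne0}M_v$ is a completion with*
$$\frac{\|L_1\|_p^p}{\|L_0\|_p^p}=\sum_{v\ne0}2^{-(1-p/2)\omega(v)}\qquad(0\le p\le1). \tag{7}$$

*Proof.* The matrix $M_v$ is a Kronecker product of $d+1$ factors. For $i\le d$, factor $i$ is the $2\times2$ all-ones matrix if $\langle v,g_i\rangle=1$, and the $2\times2$ Hadamard matrix otherwise. The last factor is the rank-one matrix with entries $(-1)^{\langle v,z\rangle}(-1)^{\langle v,z'\rangle}$. This gives the singular values. Orthogonality follows from that of the characters of $\mathbb F_2^k$.

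The sum $\sum_vM_v$ vanishes wherever $\phi\ne0$, so $L_1$ is a completion. Formula (7) follows from the singular values and orthogonality.

Finally, $\operatorname{span}\{M_0\}$ consists of the vectors that do not depend on $z$. Each column misses exactly one $z$ for each $x$. So (2) holds with equality for $\varepsilon=2^{-k}$, and the instance is symmetric. ∎

**Example.** Take $k=4$ and $d=15$, and let the $g_i$ be the nonzero vectors of $\mathbb F_2^4$. Then $\omega(v)=8$ for every $v\ne0$. Therefore
$$\gamma=\tfrac{15}{16}\qquad\text{and}\qquad\|L_1\|_*=\tfrac{15}{16}\|L_0\|_* .$$
This is an explicit counterexample to Theorem 4.2 of [2].

### 5.3 Proof to Theorem 3.1

*Proof.* Put $\varepsilon=\log_2(2r)/(32r)$ and $r_0=\operatorname{rank}(L_0)$. Suppose that $L_0+\Delta$ is a completion of rank at most $r_0$ with $\Delta\ne0$. Then $t=\operatorname{rank}(\Delta)$ satisfies $1\le t\le2r$.

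Let $\ell$ be the dimension of $\operatorname{span}\{L_0\}\cap\operatorname{span}\{\Delta\}$, and let $\ell'$ be the corresponding dimension for the row spaces. Write $\Delta=AB^T$, where $A$ and $B$ have $t$ columns. Sylvester's rank inequality for $L_0+\Delta=[U_0\Sigma_0,A][V_0,B]^T$ gives
$$r_0\ge(r_0+t-\ell)+(r_0+t-\ell')-(r_0+t).$$
Thus $\ell+\ell'\ge t$. After transposing if necessary, we may assume that $\ell\ge t/2$.

Now take $A$ to consist of $t$ independent columns of $\Delta$. Let the columns of $Y=AC$ be an orthonormal basis of $\operatorname{span}\{L_0\}\cap\operatorname{span}\{\Delta\}$. Denote the rows of $Y$ by $y_i^T$, and let $T_i\subseteq\{1,\dots,t\}$ be the support of row $i$ of $A$. Then $y_i^T$ is a combination of the rows of $C$ indexed by $T_i$.

Every column of $A$ is supported on the missing rows of one column of $L_0$. By (2), the $\ell\times\ell$ matrices
$$H_a=\sum_{i:\,a\in T_i}y_iy_i^T\qquad(1\le a\le t)$$
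satisfy $\|H_a\|\le\varepsilon$. Hence $\sum_i|T_i|\,\|y_i\|^2=\sum_a\operatorname{tr}H_a\le t\varepsilon\ell$. Since $\sum_i\|y_i\|^2=\ell$, the set $J=\{i:|T_i|\le2t\varepsilon\}$ satisfies $\sum_{i\in J}\|y_i\|^2\ge\ell/2$.

Let $R$ contain each element of $\{1,\dots,t\}$ independently with probability $1/16$, and put
$$Z=\sum_{i\in J}16^{|T_i|}\,\mathbf 1[T_i\subseteq R]\,y_iy_i^T .$$
Then $\operatorname{rank}(Z)\le|R|$, $\mathbb E|R|=t/16\le\ell/8$, and $\mathbb E\operatorname{tr}Z\ge\ell/2$. Separating the pairs with $T_i\cap T_{i'}=\emptyset$ from the others, we get
$$\mathbb E\|Z\|_F^2=\sum_{i,i'\in J}16^{|T_i\cap T_{i'}|}\langle y_i,y_{i'}\rangle^2\le\ell+16^{2t\varepsilon}\sum_a\|H_a\|_F^2\le\ell\big(1+16^{2t\varepsilon}t\varepsilon^2\big).$$
Since $t\le 2r$, we have $16^{2t\varepsilon}\le\sqrt{2r}$, and so
$$16^{2t\varepsilon}t\varepsilon^2\le\frac{\log_2^2(2r)}{256\sqrt{2r}}<1 .$$
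Finally, $\operatorname{tr}Z\le\sqrt{|R|}\,\|Z\|_F$. The Cauchy–Schwarz inequality gives
$$\frac\ell2\le\mathbb E\operatorname{tr}Z\le\sqrt{\mathbb E|R|\cdot\mathbb E\|Z\|_F^2}<\sqrt{\frac\ell8\cdot2\ell}=\frac\ell2,$$
which is a contradiction. ∎

### 5.4 Proof to Theorem 3.2

*Proof.* Let $q=2^b$ be the largest power of two not exceeding $(\log_2r)^{1/6}$, and let $d=\lfloor\log_2(r/2)/b\rfloor$. For large $r$ we have $b\ge2$, $d\ge q^5$ and $r/(2q)<t\le r/2$.

Apply Lemma 5.5. The target has rank at most $r$, and
$$1-\gamma\le\frac{2K^2}{t}\le4q\,r^{-1+2(21+\log_2b)/b}. \tag{8}$$
Since $b=\Theta(\log\log r)$ and $q\le\log_2 r$, this is the stated bound. The ratio of the two ranks is at most $6e^{-2q}$, which tends to $0$. The coherence and the condition number are given by part 4 of the lemma. ∎

### 5.5 Proof to Theorem 3.3

*Proof.* Let $\Delta\ne0$ satisfy $\mathcal P_\Omega(\Delta)=0$, and put $\varepsilon=1-\gamma$. By (1) and Lemmas 5.2 and 5.6,
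$$\|\Delta_T\|_p^p\le4\big(\varepsilon r^{1-p/2}\big)^{p/2}\|\Delta\|_p^p<\tfrac12\|\Delta\|_p^p .$$
The column and row spaces of $\Delta_\perp$ are orthogonal to those of $L_0$, so $\|L_0+\Delta_\perp\|_p^p=\|L_0\|_p^p+\|\Delta_\perp\|_p^p$. Two applications of Lemma 5.2 now give
$$\|L_0+\Delta\|_p^p\ge\|L_0\|_p^p+\|\Delta_\perp\|_p^p-\|\Delta_T\|_p^p\ge\|L_0\|_p^p+\|\Delta\|_p^p-2\|\Delta_T\|_p^p>\|L_0\|_p^p .$$
Hence $L_0$ is the unique minimizer. ∎

### 5.6 Proof to Theorem 3.4

*Proof.* For the first claim, let $d=\lfloor\log_2r\rfloor$ and $k=\lfloor\alpha(p)d\rfloor$. Since $d\ge5$ and $\alpha(p)\ge\alpha(1)>0.228$, we have $k\ge1$.

In Lemma 5.7, choose the $g_i$ independently and uniformly. For $v\ne0$, the weight $\omega(v)$ is binomial with parameters $d$ and $1/2$. The expectation of (7) is therefore
$$(2^k-1)\Big(\frac{1+2^{p/2-1}}2\Big)^d=(2^k-1)\,2^{-\alpha(p)d}<1 .$$
So some choice of the $g_i$ gives $\|L_1\|_p^p<\|L_0\|_p^p$. By (7), the same inequality then holds for every smaller exponent, including $0$. The target has rank $2^d\le r$, and $1-\gamma=2^{-k}\le4r^{-\alpha(p)}$.

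For the second claim, fix $b\ge2$ with $2(21+\log_2b)/b\le\eta/2$. Put $q=2^b$ and $p_0=1/(9q^4\ln q)$. For large $r$, apply Lemma 5.5 with $d=\lfloor\log_2(r/2)/b\rfloor$. As in (8),
$$1-\gamma\le4q\,r^{-1+\eta/2}\le r^{-1+\eta}.$$
For $p\le p_0$, parts 1 and 3 of the lemma give
$$\frac{\|L_1\|_p^p}{\|L_0\|_p^p}\le6e^{-2d/q^4}(8t^9)^p\le48\,e^{-d/q^4},$$
which is less than $1$ for large $r$. ∎

### 5.7 Proof to Theorem 3.5

*Proof.* Take the instances from the first part of Section 5.6 with $p=2/3$, and let $d\to\infty$. Then $\gamma\to1$, and $L_0$ is not a minimizer of $(P_p)$ for any $p\le2/3$.

Put $S=\sum_{v\ne0}2^{-\omega(v)/2}$. Since $\sum_v\omega(v)\le d\,2^{k-1}$, Jensen's inequality gives
$$S\ge(2^k-1)\,2^{-\frac d4\cdot\frac{2^k}{2^k-1}} .$$
As $k/d\to\alpha(2/3)>1/4$, we have $S>1$ for large $d$. Define
$$W=\frac1{\sigma S}\sum_{v\ne0}2^{-\omega(v)/2}M_v .$$
By Lemma 5.7, $W=W_\perp$, $\|W\|=1/S$ and $U_0V_0^T=M_0/\sigma$. Every $M_v$ equals $M_0$ on the missing entries, so $W$ equals $U_0V_0^T$ there.

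Let $\Delta\ne0$ vanish on $\Omega$. Then $\langle U_0V_0^T,\Delta\rangle=\langle W,\Delta_\perp\rangle$. The subgradient inequality for the nuclear norm gives
$$\|L_0+\Delta\|_*\ge\|L_0\|_*+\langle U_0V_0^T,\Delta\rangle+\|\Delta_\perp\|_*\ge\|L_0\|_*+(1-1/S)\|\Delta_\perp\|_* .$$
The two terms of $\Delta_T$ in (1) are orthogonal. By Lemma 5.1, $\|\Delta_T\|_F^2\le2^{1-k}\|\Delta\|_F^2<\|\Delta\|_F^2$ for $k\ge2$. Hence $\Delta_\perp\ne0$, and $L_0$ is the unique minimizer of $(P_1)$. ∎

### 5.8 Proof to Theorem 3.6

*Proof.* In Lemma 5.7, take $d=2^k-1$ and let the $g_i$ be all the nonzero vectors of $\mathbb F_2^k$. Then $\omega(v)=2^{k-1}$ for every $v\ne0$. Put $\beta=2^{2^{k-2}}$, which is at least $2^k$ because $k\ge4$. The completion $B=-\sum_{v\ne0}M_v$ of $M_0$ has $(2^k-1)2^d/\beta^2$ nonzero singular values, all equal to $\beta\sigma$.

Consider the block diagonal matrices
$$L_0=\bigoplus_{j=1}^{\beta}jM_0,\qquad L_1=\bigoplus_{j=1}^{\beta}\big((j-1)M_0+B\big).$$
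Use the missing pattern of Lemma 5.7 in each diagonal block, and observe all other entries. Then $L_1$ is a completion of $L_0$. The missing entries of any row or column lie in a single block, so $\gamma=1-2^{-k}$.

The nonzero singular values of $L_0$ are $\sigma,2\sigma,\dots,\beta\sigma$, each with multiplicity $2^d$. The column and row spaces of $B$ are orthogonal to those of $M_0$. So the nonzero singular values of $L_1$ are $\sigma,\dots,(\beta-1)\sigma$, each with multiplicity $2^d$, and $\beta\sigma$ with multiplicity $(2^k-1)2^d/\beta<2^d$. ∎
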